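# The Sample Complexity of Lattice Global Optimization Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many noisy examples does a global optimization network (GON) need? We answer this for GONs built from one $[0,1]$-valued unimodal lattice with $P$ vertices, as $P$ grows with the dimension $D\ge2$ and the number of calibrator keypoints fixed. Inputs are uniform, noise is Gaussian, and the target is itself such a GON. For any fixed small accuracy, the best rule reliably predicts a maximizer once the number of examples reaches $\Theta(P\log P)$. For the least-squares GON this threshold is $\Theta(P^2)$. Yet least squares estimates the function at the minimax rate up to logarithms, and we determine that rate for every sample size $N$. When $N$ is of order $P$, the mean squared error is $N^{-2/(3D)}$ for calibrators with at least three keypoints. For the subclass whose calibrator slopes are bounded below, it is $N^{-3/7}$ if $D=2$ and $N^{-1/D}$ if $D\ge3$.

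## 1 Introduction

Suppose we observe $N$ pairs $(X_i,y_i)$ with $y_i=g(X_i)+\xi_i$, and must make one guess $\hat x$ at the maximizer of the unknown function $g$. The guess is scored by its *regret*, $\max g-g(\hat x)$.

Zhao et al. (2022) approach this task by fitting a *global optimization network* $h=u\circ c$ by least squares. In their construction, $c$ applies a monotonic piecewise linear function (PLF) to each input, and $u$ is an interpolated look-up table, or lattice, constrained to be unimodal about its central vertex $0$. The guess $\hat x=c^{-1}(0)$ then takes $O(D)$ time. They support the method with experiments and give no statistical guarantee.

We ask how much better any method could do when $g$ really is a lattice GON. Under the assumptions in the abstract, made precise in Section 3, there are two answers.

*(i)* **The guess can be improved by almost a square root in sample size, and no further.** A histogram needs $O(P\log P)$ examples, which is optimal. The least-squares GON can still fail with order $P^2$ examples. The cause is the device that makes inference fast. Because the maximizer is tied to the central vertex, a correct guess can leave part of the lattice unused, and least squares prefers to spend those vertices on the noise.

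*(ii)* **The fit can be improved by at most logarithmic factors.** The minimax rates depend on the lattice size in an unusual way, because the linear inequalities that enforce unimodality also impose smoothness across rays.

The results concern exact least-squares solutions and large lattices. They make no claim about the ensembles of small lattices in the experiments of Zhao et al., or about training that is stopped early.

## 2 Related Work

Our results connect two subjects: the accuracy of a fitted surrogate's maximizer, and risk bounds under shape constraints. We know of no earlier minimax analysis of unimodal lattices.

### 2.1 Closest Related Work on Maximizing a Fitted Function

Wang et al. (2018) show that, with uniformly sampled inputs, maximizing a Hölder function is as hard in the worst case as estimating it in the sup norm. Our $P\log P$ benchmark uses the same standard reasoning. In one dimension, Shoung and Zhang (2001) show that the mode of the unimodal least-squares fit converges at a nearly optimal rate. We show that the multi-dimensional GON does not inherit such optimality.

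Least squares is known to be suboptimal for *estimating the function* in other settings (Birgé and Massart, 1993; Kur et al., 2024), including unimodal regression with heteroscedastic noise (Baraud, 2026). In our setting the fit is nearly optimal and only its maximizer is poor. The fact that each free parameter lowers the training loss by about one noise variance is classical (Mallows, 1973).

### 2.2 Closest Related Work on Risk Under Shape Constraints

Bounded one-dimensional unimodal regression has mean squared error $N^{-2/3}$ (Chatterjee and Lafferty, 2019). Bounded coordinatewise monotonic regression has rate $N^{-1/D}$ for $D\ge2$, up to logarithms (Han et al., 2019). The separable unimodality constraints of Gupta et al. (2020) make a lattice coordinatewise monotonic on each orthant. The joint constraints of Zhao et al. do not, so they need a different analysis.

Choné and Le Meur (2001) observed, for convexity, that imposing a shape constraint on a fixed mesh creates further hidden constraints. Our Lemma 2 is a quantitative statement of this kind for unimodality. We combine it with the offset symmetrization of Liang et al. (2015) and a multiscale $\ell_1$ argument in the spirit of Donoho and Johnstone (1998).

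## 3 Lattice GONs and Their Training

Fix $D\ge2$ and $K\ge2$. Implied constants depend only on $D$ and $K$, and also on $\varepsilon$ where a subscript says so.

### 3.1 Unimodal Lattice Review

A *lattice function* of radius $n$ is the function $u$ on $[-n,n]^D$ that interpolates values $\theta_v$, $v\in\{-n,\dots,n\}^D$, multilinearly on each unit cell. It has $P=(2n+1)^D$ vertices. It is *unimodal* if it is non-increasing along every ray from $0$.

Write $\partial_d^+\theta(v)=\theta_{v+e_d}-\theta_v$ and $\partial_d^-\theta(v)=\theta_v-\theta_{v-e_d}$. Lemma 1 of Zhao et al. (2022) states that $u$ is unimodal if and only if

$$\sum_{d=1}^D v_d\,\partial_d^{\pm}\theta(v)\le0\tag{1}$$

for every vertex $v$ and every choice of the $D$ signs for which the differences exist. Let $\mathcal U$ be the set of unimodal lattice functions with values in $[0,1]$.

### 3.2 Two Classes of GONs

A *calibrator* is a map $c(x)=(c_1(x_1),\dots,c_D(x_D))$. Each $c_d:[-1,1]\to[-n,n]$ is a non-decreasing PLF on $K$ equally spaced keypoints, including $\pm1$, and has $0$ in its range. Define

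$$\mathcal G=\{u\circ c:\ u\in\mathcal U\},\qquad \mathcal G_+=\{u\circ c:\ u\in\mathcal U,\ \text{all slopes of }c\text{ are at least }n/2\}.$$

The class $\mathcal G$ is the single-lattice model of Zhao et al., with bounds on the outputs added. The slope floor in $\mathcal G_+$ is one more set of linear inequalities. Every function in $\mathcal G$ is $Kn$-Lipschitz in each coordinate.

### 3.3 Training

Let $\mathcal H$ be $\mathcal G$ or $\mathcal G_+$, and let $g\in\mathcal H$. The $X_i$ are uniform on $[-1,1]^D$, the $\xi_i$ are standard Gaussian, and all are independent. A *least-squares GON* is any measurable choice of

$$\hat h=\hat u\circ\hat c\in\arg\min_{h\in\mathcal H}\sum_{i=1}^N(y_i-h(X_i))^2,$$

together with a guess $\hat x$ satisfying $\hat c(\hat x)=0$. We write $\|f\|^2=\mathbb E f(X_1)^2$ and $L=\log(nN)$.

## 4 Finding the Maximizer

We begin with a target on which least squares guesses wrongly. Proofs are collected in Appendix A.

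### 4.1 Least Squares Moves the Maximizer to Fit Noise

Let $\kappa=2/(K-1)$ be the keypoint spacing, and put $x_1^*=-1+\kappa/4$. For $0<\varepsilon\le1/4$ define

$$g(x)=\frac12-\frac{|x_D|}4+\varepsilon\Big(1-\frac n2|x_1-x_1^*|\Big)_+\prod_{d=2}^D(1-n|x_d|)_+ .\tag{2}$$

This is a level ridge carrying one narrow peak, at the interior point $(x_1^*,0,\dots,0)$.

**Prop. 1:** The target (2) belongs to $\mathcal G_+$. There are constants $C_0,c_0>0$, depending only on $D$ and $K$, with the following property. If $n$ is large enough in terms of $D,K,\varepsilon$, and

$$C_0n^{D+2}\le N\le c_0P^2/\varepsilon^2,$$

then every least-squares GON over $\mathcal G$ or $\mathcal G_+$ has regret at least $\varepsilon$ on (2) with probability at least $1/2$.

The threshold comes from comparing two effects. Fitting the peak lowers the training loss by about $\varepsilon^2N/P$. But a calibrator that sends the peak to $0$ leaves at least about a quarter of the lattice outside its image. Those vertices could have lowered the loss by about $P/4$ by fitting noise.

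### 4.2 The Quadratic Gap Is Exact

The *sample complexity* of a rule is the least $N_0$ such that, for all $N\ge N_0$ and all $g\in\mathcal H$, its regret is below $\varepsilon$ with probability at least $2/3$.

**Prop. 2:** Let $\mathcal H\in\{\mathcal G,\mathcal G_+\}$, and fix $\varepsilon>0$ small enough in terms of $D$ and $K$. As $n\to\infty$, the smallest sample complexity of any rule is $\Theta_\varepsilon(P\log P)$. The sample complexity of every least-squares GON over $\mathcal H$ is $\Theta_\varepsilon(P^2)$.

## 5 Fitting the Function

### 5.1 Least Squares Is Nearly Minimax

**Table 1:** Minimax mean squared error $r$, up to logarithms.

| Class | Sample size | Rate $r$ |
|---|---|---|
| $\mathcal G$, $K\ge3$ | $N\le n^{D-1}$ | $1$ |
| $\mathcal G$, $K\ge3$ | $n^{D-1}\le N\le n^{D+2}$ | $(n^{D-1}/N)^{2/3}$ |
| $\mathcal G_+$ | $N\le n^{(D-1)/2}$ | $1$ |
| $\mathcal G_+$, $D=2$ | $\sqrt n\le N\le n^4$ | $(\sqrt n/N)^{4/7}$ |
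| $\mathcal G_+$, $D\ge3$ | $n^{(D-1)/2}\le N\le n^D$ | $(n^{(D-1)/2}/N)^{2/(D+1)}$ |
| $\mathcal G_+$, $D\ge3$ | $n^D\le N\le n^{D+2}$ | $(n^{D-2}/N)^{1/2}$ |
| Both | $N\ge n^{D+2}$ | $n^D/N$ |

**Prop. 3:** Let $n$ be large enough in terms of $D$. In each row of Table 1, every estimator $\tilde h$ satisfies the first bound below, and every least-squares GON $\hat h$ over $\mathcal H$ satisfies the second:

$$\sup_{g\in\mathcal H}\mathbb E\|\tilde h-g\|^2=\Omega(r),\qquad \sup_{g\in\mathcal H}\mathbb E\|\hat h-g\|^2=O(rL^{D+1}).$$

Taking $N=n^D$ gives the rates in the abstract. At this sample size, $\mathcal G_+$ has the same exponent as monotonic regression when $D\ge3$. When $D=2$, its rate $N^{-3/7}$ is strictly slower than the monotonic rate $N^{-1/2}$.

### 5.2 How the Unimodality Constraints Regularize

The upper bounds rest on two consequences of (1). The first says that, at fixed precision, a unimodal lattice has only about $n^{D-1}$ free values.

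**Lemma 1:** For $n\ge2$ and $0<\gamma\le1$, the logarithm of the sup-norm $\gamma$-covering number of $\mathcal U$ is $O(n^{D-1}\gamma^{-1}\log(n/\gamma))$.

The second gives smoothness across rays. For $1/n\le\delta\le1$ and $i\in\mathbb Z^{D-1}$, a *tube of width* $\delta$ is a set

$$\{z\in(0,n]^D:\ i_d\delta\le\log(z_d/z_D)<(i_d+1)\delta\ \text{ for all }d<D\}.$$

Put $\tau=n\delta^2$, and cut the tube into *segments* on which $k\tau\le\log z_D<(k+1)\tau$, for $k\in\mathbb Z$. Let $V$ be the $2^{D-1}$-dimensional space of multilinear polynomials in $z_1/z_D,\dots,z_{D-1}/z_D$. For a segment $Q$, put $e(u,Q)=\min_{f\in V}\sup_Q|u-f|$.

**Lemma 2:** For every $u\in\mathcal U$ and every tube, the sum of $e(u,Q)$ over the segments of the tube is $O(1)$.

Monotonicity along rays alone gives no such bound, since it allows arbitrary dependence on direction. The lemma comes from combining it with the grid.

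## 6 Conclusions

For large bounded lattices in fixed dimension, with uniform inputs and Gaussian noise, least squares is a nearly optimal way to learn a GON. It is a poor way to learn the maximizer, taking $\Theta_\varepsilon(P^2)$ examples where $\Theta_\varepsilon(P\log P)$ suffice. Zhao et al. left open whether squared error is the right training objective for a GON. Prop. 2 shows how much a better procedure can gain in this setting.

## References

- Baraud, Y. Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082, 2026.
- Birgé, L. and Massart, P. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97, 1993.
- Chatterjee, S. and Lafferty, J. Adaptive risk bounds in unimodal regression. *Bernoulli*, 25, 2019.
- Choné, P. and Le Meur, H. Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. *Numerical Functional Analysis and Optimization*, 22, 2001.
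- Donoho, D. and Johnstone, I. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26, 1998.
- Gupta, M., Louidor, E., Mangylov, O., Morioka, N., Narayan, T., and Zhao, S. Multidimensional shape constraints. *ICML*, 2020.
- Han, Q., Wang, T., Chatterjee, S., and Samworth, R. Isotonic regression in general dimensions. *Annals of Statistics*, 47, 2019.
- Kur, G., Gao, F., Guntuboyina, A., and Sen, B. Convex regression in multidimensions: suboptimality of least squares estimators. *Annals of Statistics*, 52, 2024.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.
- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- Mallows, C. Some comments on $C_p$. *Technometrics*, 15, 1973.
- Shoung, J.-M. and Zhang, C.-H. Least squares estimators of the mode of a unimodal regression function. *Annals of Statistics*, 29, 2001.
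- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Wang, Y., Balakrishnan, S., and Singh, A. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.
- Zhao, S., Louidor, E., Mangylov, O., and Gupta, M. Global optimization networks. arXiv:2202.01277, 2022.

## Appendix A: Proofs

### A.1 Notation and Standard Tools

We identify a function with its vector of values at $X_1,\dots,X_N$. The Euclidean inner product and norm on $\mathbb R^N$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $\Pi_E$ is orthogonal projection onto $E$.

**Projections.** Let $E_1,\dots,E_m$ be fixed subspaces of dimension at most $p$. Let $\zeta$ have independent, centered, $O(1)$-subgaussian entries. A union bound over $1/2$-nets of the unit spheres gives

$$\mathbb E\max_j|\Pi_{E_j}\zeta|^2=O(p+\log m).\tag{3}$$

The bound $\Pr(\chi_q^2\ge q+2\sqrt{qt}+2t)\le e^{-t}$ of Laurent and Massart (2000) gives

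$$\mathbb E\max_j\big(|\Pi_{E_j}\xi|^2-\dim E_j\big)_+=O\big(\sqrt{p\log 2m}+\log 2m\big).\tag{4}$$

**A net of calibrators.** A calibrator is determined by $DK$ numbers in $[-n,n]$. So the calibrators allowed in $\mathcal H$ have a sup-norm $1/N$-net $\mathcal C$, made of allowed calibrators, with $\log|\mathcal C|=O(L)$. Replacing $c$ by its net point changes $u\circ c$ by at most $D/N$.

For $c\in\mathcal C$, let $E_c\subseteq\mathbb R^N$ be spanned by $g$ and all lattice functions composed with $c$. Then $\dim E_c\le P+1$.

**From risk to an offset process.** Put

$$W(\zeta)=\mathbb E\sup_{f\in\mathcal H-g}\big(\langle\zeta,f\rangle-|f|^2\big).$$

If $\sigma$ is a vector of independent random signs, then

$$N\,\mathbb E\|\hat h-g\|^2\le2W(4\xi)+W(6\sigma).\tag{5}$$

To see this, let $\hat f=\hat h-g$. Optimality gives $|\hat f|^2\le4\langle\xi,\hat f\rangle-|\hat f|^2$, so $\mathbb E|\hat f|^2\le W(4\xi)$.

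Next, let $f_i$ and $f_i'$ be the values of $f$ at $X_i$ and at an independent copy of $X_i$. Symmetrizing the identity $f_i'^2-2f_i^2=\frac32(f_i'^2-f_i^2)-\frac12(f_i'^2+f_i^2)$ gives

$$\mathbb E\sup_f\big(N\|f\|^2-2|f|^2\big)\le\mathbb E\sup_f\Big(3\sum_i\sigma_if_i^2-|f|^2\Big)\le W(6\sigma).$$

The last step is the usual contraction argument, applied one sign at a time, using $3|s^2-t^2|\le6|s-t|$ on $[-1,1]$. This proves (5).

Below, $W$ means either term in (5), and $\zeta$ is the corresponding noise. Passing to $\mathcal C$ changes $W$ by $O(1)$. For $f\in E_c$ we have $\langle\zeta,f\rangle-|f|^2\le|\Pi_{E_c}\zeta|^2/4$. Hence (3) gives

$$\mathbb E\|\hat h-g\|^2=O\big((P+L)/N\big).\tag{6}$$

### A.2 Least Squares Misses the Peak

*Proof of Prop. 1.* Take $c_1(t)=n(t-x_1^*)/2$, take $c_d(t)=nt$ for $d\ge2$, and let

$$u(z)=\tfrac12-\tfrac{|z_D|}{4n}+\varepsilon\prod_d(1-|z_d|)_+.$$

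Then $u\in\mathcal U$ and $g=u\circ c$, so $g\in\mathcal G_+$.

Least squares maximizes the gain $\Gamma(h)=2\langle\xi,h-g\rangle-|h-g|^2$. Let $S$ be the event that the regret is below $\varepsilon$. We bound $\mathbb E\Gamma(\hat h)$ from both sides. All $o(\cdot)$ terms are as $n\to\infty$, uniformly over the stated range of $N$, in which $L=O_\varepsilon(\log n)$.

**A correct guess limits the gain.** On $S$ we have $g(\hat x)>1/2$, so $|\hat x_1-x_1^*|<2/n$. For large $n$ this gives $\hat x_1\le-1+\kappa/3$.

The function $\hat c_1$ is affine on $[-1,-1+\kappa]$, vanishes at $\hat x_1$, and is at most $n$. Therefore $\hat c_1(-1)\ge-n/2$. The net point $c$ of $\hat c$ thus uses only vertices with $v_1\ge-n/2-2$, and so $\dim E_c\le(3/4+o(1))P$ on $S$.

Passing to the net changes $\Gamma$ by at most $2D(1+N^{-1}\sum_i|\xi_i|)$. Also $\Gamma(u\circ c)\le|\Pi_{E_c}\xi|^2$ for every $u$. By (4),

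$$\mathbb E\Gamma(\hat h)\le P-\tfrac P4\Pr(S)+o(P).\tag{7}$$

**A centered GON gains almost $P$.** We build a competitor with calibrator $c(x)=nx$.

Fix an integer $b$ with $(1-1/b)^{D+1}>0.98$. A *block* is a cube $b(i+[0,1]^D)\subseteq[-n,n]^D$, with $i\in\mathbb Z^D$, on which $|z_D|\ge n/b$. For a block $B$, let $V_B$ be the space of lattice functions whose nonzero vertex values are at its $q=(b-1)^D$ interior vertices. These functions vanish outside the interior of $B$. For large $n$, the dimensions of the spaces $V_B$ sum to at least $0.98P$.

Equivalence of norms on a cube of fixed size gives

$$\sup|f|^2=O(P)\,\|f\circ c\|^2\qquad(f\in V_B).\tag{8}$$

Call $B$ *regular* if $|f\circ c|^2\ge\frac N2\|f\circ c\|^2$ for all $f\in V_B$. In a basis of $V_B$ that is orthonormal for $\|f\circ c\|$, each entry of the normalized empirical Gram matrix has variance $O(P/N)$, by (8). Since $P/N\to0$, Chebyshev's inequality shows that each block is regular with probability $1-o(1)$.

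On a regular block, let $\phi_B\in V_B$ minimize $|\xi-\phi_B\circ c|$. Given the inputs, $|\phi_B\circ c|^2$ has the $\chi^2_q$ distribution. Choose a constant $A$ with $\mathbb E[\chi_q^2\mathbf 1(\chi_q^2\le A)]\ge0.98q$. Let $\phi$ be the sum of $\phi_B$ over the regular blocks with $|\phi_B\circ c|^2\le A$. The supports are disjoint, so for large $n$,

$$2\langle\xi,\phi\circ c\rangle-|\phi\circ c|^2=|\phi\circ c|^2,\qquad \mathbb E|\phi\circ c|^2\ge0.95P.$$

By (8) and regularity, $\sup|\phi|=O(\sqrt{P/N})=O(C_0^{-1/2}/n)$.

Let $u_0(z)=\frac12-\frac{|z_D|}{4n}$. It contributes exactly $-|v_D|/(4n)$ to the left side of (1). The function $\phi$ contributes only at vertices of blocks. There its contribution is at most $2Dn\sup|\phi|$, while that of $u_0$ is at most $-1/(4b)$. For large $C_0$ we therefore have $u_0+\phi\in\mathcal U$, and $h=(u_0+\phi)\circ c\in\mathcal G_+$.

Let $\nu=g-u_0\circ c$ be the peak, so that $\mathbb E|\nu|^2=O(\varepsilon^2N/P)$. Given the inputs, $\phi$ is an odd function of $\xi$. Hence the cross terms involving $\nu$ have mean zero, and

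$$\mathbb E\Gamma(\hat h)\ge\mathbb E\Gamma(h)=\mathbb E|\phi\circ c|^2-\mathbb E|\nu|^2\ge0.9P$$

if $c_0$ is small. Comparing with (7) gives $\Pr(S)\le0.4+o(1)$. ∎

### A.3 The Two Sample Complexities

*Proof of Prop. 2.*

**Least squares, lower bound.** Since $P^2\ge n^{D+2}$, the value $N=\lfloor c_0P^2/\varepsilon^2\rfloor$ lies in the range of Prop. 1 when $\varepsilon$ is small. At this $N$ the success probability is at most $1/2$.

**Least squares, upper bound.** Regret at least $\varepsilon$ implies $\sup|\hat h-g|\ge\varepsilon/2$. Both functions are $O(n)$-Lipschitz, so then $\|\hat h-g\|^2=\Omega(\varepsilon^{D+2}/P)$. By (6) and Markov's inequality, this has probability at most $1/3$ for all $N\ge C_\varepsilon P^2$.

**Best rule, upper bound.** Divide the domain into $O_\varepsilon(P)$ equal cubes, on each of which $g$ varies by at most $\varepsilon/4$. Return any point of the cube with the largest average label. Suppose $N\ge C_\varepsilon P\log P$. Binomial and Gaussian tail bounds show that, with probability at least $2/3$, every cube is occupied and has average noise below $\varepsilon/4$ in absolute value. The regret is then below $\varepsilon$.

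**Best rule, lower bound.** The functions $\varepsilon\prod_d(1-n|x_d-a_d|/2)_+$ belong to $\mathcal G_+$ for all $a\in[-1,1]^D$. Choose $m=\lfloor n/2\rfloor^D$ of them whose supports have disjoint interiors. Regret below $\varepsilon$ identifies which one is the target. The pairwise Kullback–Leibler divergences of the data are $O(N\varepsilon^2/P)$. By Fano's inequality, the average success probability is at most $(O(N\varepsilon^2/P)+\log2)/\log m$. So $N=\Omega_\varepsilon(P\log P)$ is necessary. ∎

### A.4 Unimodal Lattices Can Be Compressed

*Proof of Lemma 1.* By reflection, it suffices to cover the vertex values in $\{0,\dots,n\}^D$. Choosing all backward differences in (1) gives

$$\theta_v\le T\theta(v):=\sum_{d:\,v_d>0}\frac{v_d}{|v|_1}\theta_{v-e_d}\qquad(v\ne0).$$

Set $\tilde\theta_0=\theta_0$, and proceed in order of increasing $|v|_1$. If $T\tilde\theta(v)>\theta_v+\gamma$, *store* $v$ and set $\tilde\theta_v=\theta_v$. Otherwise set $\tilde\theta_v=T\tilde\theta(v)$. By induction, $\tilde\theta$ takes values in $[0,1]$ and $\theta\le\tilde\theta\le\theta+\gamma$. Moreover,

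$$T\tilde\theta(v)-\tilde\theta_v\ge\gamma\,\mathbf 1(v\text{ is stored}).\tag{9}$$

To count the stored vertices, run a Pólya urn backward. Let $S_t=\{v\in\mathbb Z_{\ge0}^D:|v|_1=t\}$. Start uniformly on $S_{Dn}$, and step from $v$ to $v-e_d$ with probability $v_d/|v|_1$. The sum $\sum_d(w_d+1)/t$ is the same for all $w\in S_{t-1}$, so the walk is uniform on every $S_t$. Each vertex is therefore visited with probability at least $1/|S_{Dn}|$.

Once the walk enters $\{0,\dots,n\}^D$ it stays there, and from then on the net increase of $\tilde\theta$ is at most $1$. By (9), the expected number of stored vertices it visits is at most $1/\gamma$. So at most $|S_{Dn}|/\gamma=O(n^{D-1}/\gamma)$ vertices are stored.

The stored vertices, their values, and $\theta_0$ determine $\tilde\theta$. Rounding these values to multiples of $\gamma$ changes $\tilde\theta$ by at most $\gamma$, because $T$ averages. Count the possible descriptions, and replace $\gamma$ by $\gamma/2$. ∎

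### A.5 Unimodal Lattices Are Smooth Across Rays

*Proof of Lemma 2.* Inside each cell put $R(z)=-z\cdot\nabla u(z)$. Unimodality gives $R\ge0$.

**One chord.** Let $I$ be a line segment parallel to axis $d$, with $z_d\in[a,b]$, $a>0$ and $b=e^\delta a\le n$. Suppose its other coordinates are not integers. Along $I$, both $u$ and $R$ are affine between consecutive integers.

At an integer $t\in(a,b)$, let $J_t$ be the jump of $\partial_du$. The other partial derivatives are continuous there, so

$$t|J_t|=|R(t+)-R(t-)|\le R(t+)+R(t-).$$

Put $m_t=\min(t-a,b-t)$ and $\lambda_t=\min(1,m_t)$. A nonnegative affine function on an interval is at most twice its average, so

$$R(t+)+R(t-)\le\frac2{\lambda_t}\int_{t-\lambda_t}^{t+\lambda_t}R.$$

These intervals overlap at most twice, and $m_t/\lambda_t=\max(1,m_t)\le n\delta$. Hence $u$ differs from its linear interpolant on $I$ by at most

$$\sum_tm_t|J_t|\le\frac{4n\delta}a\int_IR\le8\tau\,\operatorname{avg}_IR,\tag{10}$$

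where we used $e^\delta-1\le2\delta$.

**One period.** Let $F=\prod_{d<D}[e^{i_d\delta},e^{(i_d+1)\delta}]\times\{1\}$, and let $s^*$ be the largest $s$ with $e^sF\subseteq[0,n]^D$. For $s\le s^*$ and $y\in F$, put $U_s(y)=u(e^sy)$. This is non-increasing in $s$, with derivative $-R(e^sy)$ for almost every $s$.

Call $[32Dk\tau,\,32D(k+1)\tau]$ the $k$th *period*, and consider the periods that end by $s^*$. Let $\bar U_k$ be the average of $U_s$ over the period. Let $\Delta_k$ be the largest decrease of $U_s(y)$ during the period, over $y\in F$.

Fix a chord $I$ that crosses $F$ parallel to an axis. The bound (10) applies to $e^sI$ for almost every $s$. Averaging over the period shows that $\bar U_k$ differs from its linear interpolant on $I$ by at most $\Delta_k/(4D)$.

Let $\Lambda$ be multilinear interpolation at the corners of $F$. It is a composition of $D-1$ one-dimensional interpolations, each of norm one. Therefore

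$$\sup_F|\bar U_k-\Lambda\bar U_k|\le\Delta_k/4.\tag{11}$$

**Summing the periods.** Monotonicity gives $\Delta_k\le\sup_F(\bar U_{k-1}-\bar U_{k+1})$. By (11),

$$\Delta_k\le\sum_{\text{corners }y}\big(\bar U_{k-1}(y)-\bar U_{k+1}(y)\big)+\frac{\Delta_{k-1}+\Delta_{k+1}}4.$$

Sum over any finite run of periods, bounding the first and last $\Delta_k$ by $1$. Each corner's sum telescopes to at most $2$. Thus $\sum\Delta_k\le2+2^D+\frac12\sum\Delta_k$, and so $\sum\Delta_k\le4+2^{D+1}$.

By (11), each of the $32D$ segments in period $k$ has $e(u,Q)\le5\Delta_k/4$. Every point of the tube has $\log z_D\le s^*+\delta\le s^*+\tau$. So only $O(1)$ segments lie beyond these periods, and each has $e(u,Q)\le1$. ∎

### A.6 Least Squares Attains the Rates

*Proof of the upper bound in Prop. 3.* The rows with $r=1$ are trivial, and the last row follows from (6). By (5), for the other rows it suffices to show $W=O(NrL^{D+1})$.

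**The class $\mathcal G$.** Combine Lemma 1 with a net of calibrators. For $\gamma\ge1/(2N)$, this gives a sup-norm $\gamma$-cover of $\mathcal G$ of log-size at most $H(\gamma)=O(Ln^{D-1}/\gamma)$.

Let $\gamma_0=(n^{D-1}/N)^{1/3}$ and $\gamma_j=2^{-j}\gamma_0$, stopping once $\gamma_j\le1/N$. Let $h_j$ approximate $h$ at precision $\gamma_j$. We have $|h-g|^2\ge\frac12|h_0-g|^2-N\gamma_0^2$. Apply (3) to the lines spanned by $h_0-g$ and by the differences $h_j-h_{j-1}$. This gives

$$W=O\Big(H(\gamma_0)+N\gamma_0^2+\sum_j\gamma_j\sqrt{NH(\gamma_j)}\Big)=O(LN\gamma_0^2)=O(LNr).$$

**The class $\mathcal G_+$: partitions.** Now $n^{(D-1)/2}\le N\le n^{D+2}$. For $c\in\mathcal C$, obtain $Z_i$ from $c(X_i)$ by moving every coordinate of magnitude below $1/N$ to the nearer of $\pm1/N$. Evaluating $u$ at the $Z_i$ changes $W$ by $O(1)$.

Use the tubes of widths $\delta=2^j/n$, $j\ge0$, reflected into all orthants. Keep only the segments that meet the region where all coordinates have magnitude at least $1/N$. These partitions are nested, and each segment has at most $2^{D+1}$ children.

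Let $\delta_-$ be the smallest width with $Nn\delta^{D+1}\ge1$. Let $\delta_+$ be the smallest width that is at least $(Nn^3)^{-1/7}$ if $D=2$, and at least $n^{-1/2}$ if $D\ge3$. In our range of $N$ we have $\delta_-\le\delta_+\le2n^{-1/2}$. At each width between them there are $O((L/\delta)^{D-1})$ tubes and $O(L^D/(n\delta^{D+1}))$ segments.

The slope floor gives $c_d(X_{i,d})$ a density of at most $1/n$. So for $t\ge1/n$, the variable $\log|Z_{i,d}|$ falls in any given interval of length $t$ with probability $O(t)$. The coordinates are independent. Conditioning on the last one shows that a segment has probability $O(\tau\delta^{D-1})=O(n\delta^{D+1})$.

By binomial tail bounds, with probability at least $1-1/N$, every segment contains

$$O(LNn\delta^{D+1})\tag{12}$$

sample points, simultaneously for all $c\in\mathcal C$ and all widths $\delta_-\le\delta\le\delta_+$. The complementary event contributes $O(1)$ to $W$, since the supremum is at most $|\zeta|^2/4$. We condition on inputs satisfying (12).

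**Decomposing the error.** Fix $c\in\mathcal C$. Let $u_\delta$ equal a best approximation to $u$ from $V$ on each segment of width $\delta$. Let $E$ be spanned by $g$ and the functions that belong to $V$ on each segment of width $\delta_+$, evaluated at the $Z_i$. For the vector $f=(u(Z_i)-g(X_i))_i$,

$$\langle\zeta,f\rangle-|f|^2\le\tfrac14|\Pi_E\zeta|^2+\langle\zeta,\Pi_{E^\perp}(u-u_{\delta_+})\rangle.$$

Now write

$$u-u_{\delta_+}=(u-u_{\delta_-})+\sum_{\delta_-\le\delta<\delta_+}(u_\delta-u_{2\delta}).$$

Split the first term over the segments of width $\delta_-$, and each other term over the segments of width $\delta$. We claim that each piece lies in a subspace of dimension $O(L)$ that does not depend on $u$ or $\zeta$. There are three cases.

- For $u_\delta-u_{2\delta}$, the subspace is given by $V$.
- For $u-u_{\delta_-}$ with $\delta_-=1/n$, the segment has bounded diameter and so meets $O(1)$ lattice cells.
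- For $u-u_{\delta_-}$ with $\delta_->1/n$, we have $Nn\delta_-^{D+1}<2^{D+1}$, so the segment holds $O(L)$ points by (12).

Apply (3) to the images of all these subspaces under $\Pi_{E^\perp}$, over all $c\in\mathcal C$. This gives one random variable $Y$, with $\mathbb EY=O(\sqrt L)$, such that $\langle\zeta,\Pi_{E^\perp}p\rangle\le Y|p|$ for every piece $p$.

The entries of a piece on $Q$ are bounded by $e(u,Q)$ for the first term, and by $e(u,Q)+e(u,\text{parent of }Q)$ for the others. By Lemma 2 and (12), the Euclidean norms of the pieces at width $\delta$ sum to $O\big((L/\delta)^{D-1}\sqrt{LNn\delta^{D+1}}\big)$. Using (3) also for the spaces $E$, we obtain

$$W=O\Big(L+\frac{L^D}{n\delta_+^{D+1}}+L^D\sqrt{Nn}\sum_{\delta_-\le\delta\le\delta_+}\delta^{(3-D)/2}\Big).\tag{13}$$

**Evaluating (13).** If $D=2$, the sum is dominated by $\delta_+$. Both main terms are then $O(L^2N^{3/7}n^{2/7})=O(L^2Nr)$.

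If $D\ge3$, the sum has $O(L)$ terms, each at most the one at $\delta_-$. Since $\delta_-\ge\max(1/n,(Nn)^{-1/(D+1)})$,

$$\sqrt{Nn}\,\delta_-^{(3-D)/2}\le\min\Big(\sqrt{Nn^{D-2}},\ (Nn)^{(D-1)/(D+1)}\Big)=Nr.$$

Also $1/(n\delta_+^{D+1})\le n^{(D-1)/2}\le Nr$. So $W=O(NrL^{D+1})$. ∎

### A.7 No Estimator Beats the Rates

*Proof of the lower bound in Prop. 3.* We use the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2). Suppose a class contains $g_0+\sum_{i=1}^m\omega_if_i$ for all $\omega\in\{0,1\}^m$. Suppose the $f_i$ have disjoint supports and $\|f_i\|^2=\Theta(\alpha)$, with $\alpha\le1/N$. Then the minimax risk is $\Omega(m\alpha)$.

**Bumps on a ramp.** The perturbations are bumps of width $w$ across the rays and length $w^2$ along them, arranged in $M$ layers.

Take integers $w\ge w_0$ and $M\ge1$ with $Mw^2\le n/4$, where $w_0$ is a large constant. Put $t_0=n-Mw^2$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $[1/4,3/4]$ and equals $1$ on $[1/3,2/3]$. For integers $0\le i_D<M$ and $0\le i_d<\lfloor n/w\rfloor$ ($d<D$), define

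$$\psi_i(z)=\varphi\Big(\frac{z_D-t_0}{w^2}-i_D\Big)\prod_{d<D}\varphi\Big(\frac{nz_d}{wz_D}-i_d\Big),$$

with $\psi_i=0$ for $z_D\le t_0$. There are $m=\Theta(M(n/w)^{D-1})$ bumps. With $\Psi=\sum_i\omega_i\psi_i$, set

$$\theta_v=\frac34-\frac{(v_D-t_0)_+}{2Mw^2}+a\Psi(v).$$

The map $z\mapsto(nz_1/z_D,\dots,nz_{D-1}/z_D,z_D)$ is $O(1)$-bi-Lipschitz on $\{3n/4\le z_D\le n,\ 0\le z_d\le z_D\}$. So the supports of the $\psi_i$ are $\Omega(w)$ apart. For large $w_0$, their lattice interpolants have disjoint supports in $\{z_D\ge t_0\}$, and the square of each has integral $\Theta(w^{D+1})$.

**Checking (1).** The product over $d<D$ is constant along rays, so $|z\cdot\nabla\Psi|=O(n/w^2)$. Also $|\partial_d^2\Psi|=O(1/w^2)$ for every $d$. By Taylor's theorem, $a\Psi$ contributes $O(an/w^2)$ to (1), and it contributes nothing unless $v_D>t_0$.

The ramp contributes at most $-3n/(8Mw^2)$ when $v_D>t_0$, and at most $0$ elsewhere. So there is a constant $a_0\in(0,1/4]$ such that the lattice belongs to $\mathcal U$ for all $\omega$ whenever $0\le a\le a_0/M$.

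If each calibrated bump has squared norm $\Theta(\mu)$, take $a^2=\min(a_0^2/M^2,\,1/(N\mu))$. Assouad's lemma then gives risk

$$\Omega\big(\min(m\mu/M^2,\ m/N)\big).\tag{14}$$

**The class $\mathcal G_+$.** With $c(x)=nx$ we have $\mu=w^{D+1}/n^D$, and (14) becomes

$$\Omega\Big(\min\Big(\frac{w^2}{Mn},\ \frac{M(n/w)^{D-1}}N\Big)\Big).$$

For $n\ge4w_0^2$, this bound holds for all real $w,M\ge1$ with $Mw^2\le n$. Indeed, replacing them by $\max(w_0,\lfloor w/2\rfloor)$ and $\max(1,\lfloor M/(4w_0^2)\rfloor)$ gives admissible integers and changes only constants. The following choices give the rates in Table 1.

| Range | $w$ | $M$ |
|---|---|---|
| $N\le n^{(D-1)/2}$ | $\sqrt n$ | $1$ |
| $D=2$, $\sqrt n\le N\le n^4$ | $(n^4/N)^{1/7}$ | $n/w^2$ |
| $D\ge3$, $n^{(D-1)/2}\le N\le n^D$ | $(n^D/N)^{1/(D+1)}$ | $1$ |
| $D\ge3$, $n^D\le N\le n^{D+2}$ | $1$ | $(N/n^D)^{1/2}$ |
| $N\ge n^{D+2}$ | $1$ | $n$ |

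The last row also applies to $\mathcal G$, which contains $\mathcal G_+$.

**The class $\mathcal G$ with $K\ge3$.** Take $w=w_0$, and keep $c_d(t)=nt$ for $d<D$. Let $c_D$ map $[-1,1-\kappa]$ affinely onto $[-n,t_0]$, and $[1-\kappa,1]$ affinely onto $[t_0,n]$. A constant fraction of the inputs now lands on the ramp, so $m\mu=\Theta(1)$.

The bound (14) becomes $\Omega(\min(M^{-2},Mn^{D-1}/N))$. After rounding as above, it holds for all real $M\in[1,n]$. Take $M=(N/n^{D-1})^{1/3}$, clipped to that interval. ∎

## Appendix B: Open Questions

Prop. 1 exploits the unequal numbers of vertices that different calibrators put to use. Can a penalty on that number, or on the fitted degrees of freedom, bring a GON down to $O_\varepsilon(P\log P)$ examples?

Our constants depend on $D$ and $K$. The corresponding questions remain open for ensembles of small lattices with $D$ growing, and for calibrators whose number of keypoints grows with $n$. We also have not determined the exact dependence on $\varepsilon$ in Prop. 2, or which logarithms in Prop. 3 are necessary.
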